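\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\phase}{phase}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[The lower bound for weak phase retrieval]
{A Direct Proof of the Lower Bound for Weak Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Botelho-Andrade, Casazza, Ghoreishi, Jose and Tremain proved that in
$\RR^m$: (1) no family of fewer than $2m-2$ vectors does weak phase
retrieval; (2) every frame doing weak phaseless reconstruction does
phaseless reconstruction. We prove (1) in a few lines by constructing
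two signals for which weak phase retrieval fails. The only fact used is
that fewer than $m$ vectors have a common nonzero orthogonal vector. We
also prove (2) without the complement property and without cases. Both
proofs work unchanged in $\CC^m$.
\end{abstract}

\maketitle

\section{Introduction}

In optics, crystallography and speech processing, one often has to
identify a signal from the magnitudes of linear measurements. Balan,
Casazza and Edidin~\cite{BCE} brought this question into frame theory
and showed that $2m-1$ measurements are needed in $\RR^m$.
\textit{Weak phase retrieval}, introduced in~\cite{BCNT}, asks for less.
Two signals with the same measurements need only have the same phases,
up to a global factor, in the coordinates where neither vanishes.

Botelho-Andrade, Casazza, Ghoreishi, Jose and Tremain showed that this
saves at most one measurement: weak phase retrieval in $\RR^m$ needs
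$2m-2$ vectors~\cite[Theorem~3.7]{BCGJT}. They split the family in two,
take unit vectors $x$ and $y$ orthogonal to the two parts, and argue in
three stages. First, orthogonal vectors which weakly have the same phase
are disjointly supported. Second, this applies to $x+y$ and $x-y$, so
$x$ and $y$ agree up to the signs of their coordinates. Third, this
leaves at most $2^m$ choices for $y$, whereas a family that is too small
allows infinitely many. The later papers known to
us~\cite{ACRHD,AAK,CA} quote the bound from~\cite{BCGJT} without giving
another proof.

We replace all three stages by one linear equation, requiring $y$ to
vanish in a coordinate where $x$ does not. Then $x+y$ and $x-y$ agree in
that coordinate, and once $y$ is large they have opposite signs in
another. The same proof covers complex scalars, for which the bound is
not proved in~\cite{BCGJT}.

The pair $x\pm y$ goes back to~\cite{BCE}. The use of a vanishing
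coordinate and a rescaling to produce conflicting signs occurs in
Cases~1 and~2 of the proof of a different result,
\cite[Theorem~4.6]{BCGJT}, and there are related sign arguments
in~\cite[Theorem~5]{ACRHD} and~\cite[Theorem~3.3]{AAK}. Our contribution
is the observation that the dimension count lets one \textit{impose} the
vanishing coordinate.

Section~\ref{s:prelim} fixes notation. Section~\ref{s:wpr} contains the
proof of the lower bound and two consequences of the argument. In
Section~\ref{s:wplr} we give a short proof, over both fields, of the
other principal theorem of~\cite{BCGJT}, which concerns weak phaseless
reconstruction. Section~\ref{s:examples} contains two examples. No proof
below depends on a cited result.

\section{Preliminaries}\label{s:prelim}

We write $\HH^m$ for either $\RR^m$ or $\CC^m$, with standard basis
$\{e_j\}_{j=1}^m$ and coordinates $x_j=\ip{x}{e_j}$. We put
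$[n]=\{1,\ldots,n\}$, and $\phase(a)=a/|a|$ for a nonzero scalar $a$.
Throughout, $\Phi=\{\phi_i\}_{i=1}^n$ is an arbitrary finite family in
$\HH^m$.

\begin{definition}
Vectors $x,y\in\HH^m$ have the {\bf same measurements} if
\[ |\ip{x}{\phi_i}|=|\ip{y}{\phi_i}| \quad\text{for every } i\in[n]. \]
The family $\Phi$ does {\bf phaseless reconstruction} if this happens
only when $x=\theta y$ for a scalar $\theta$ of modulus one.
\end{definition}

\begin{definition}
The family $\Phi$ is a {\bf frame} if it spans $\HH^m$. A frame is
{\bf full spark} if any $m$ of its members are linearly independent.
\end{definition}

We will use the fact that at most $m-1$ vectors in $\HH^m$, or more
generally any vectors which do not span $\HH^m$, have a common nonzero
orthogonal vector.

\section{Weak Phase Retrieval}\label{s:wpr}

This section proves the lower bound. We first recall the definitions
from~\cite{BCNT,BCGJT}.

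\begin{definition}\label{D:weak}
Vectors $x,y\in\HH^m$ {\bf weakly have the same phase} if some scalar
$\theta$ of modulus one satisfies
\[ \phase(x_j)=\theta\phase(y_j) \quad\text{whenever } x_jy_j\neq0. \]
The family $\Phi$ does {\bf weak phase retrieval} if any two vectors
with the same measurements weakly have the same phase.
\end{definition}

Here is the main theorem. Its real case is~\cite[Theorem~3.7]{BCGJT}.

\begin{theorem}\label{T:bound}
Every family $\{\phi_i\}_{i=1}^n$ doing weak phase retrieval in $\HH^m$
has $n\geq 2m-2$.
\end{theorem}

\begin{proof}
Suppose $n\leq 2m-3$, and take $I\subset[n]$ with $|I|\leq m-1$ and
$|I^c|\leq m-2$. Choose
\[ 0\neq x\perp\{\phi_i\}_{i\in I}
   \quad\text{and an index $j$ with } x_j\neq0. \]
Since $|I^c|+1\leq m-1$, we can next choose
\[ 0\neq y\perp\{\phi_i\}_{i\in I^c}\cup\{e_j\}
   \quad\text{and an index $k$ with } y_k\neq0. \]
Multiply $x$ and $y$ by nonzero scalars so that $0\leq x_k<y_k$.

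Each $\phi_i$ is orthogonal to $x$ or to $y$, so $x+y$ and $x-y$ have
the same measurements. But
\[ (x+y)_j=(x-y)_j\neq0 \qquad\text{and}\qquad (x-y)_k<0<(x+y)_k. \]
In Definition~\ref{D:weak}, coordinate $j$ forces $\theta=1$ and
coordinate $k$ forces $\theta=-1$, a contradiction.
\end{proof}

The same construction gives two more facts. In $\RR^m$ they
are~\cite[Theorem~5]{ACRHD} and~\cite[Theorem~3.8]{BCGJT}, respectively.
The lack of a complex version of the first was pointed out
in~\cite[Section~3]{AAK}.

\begin{corollary}\label{C:spark}
Let $m\geq2$ and let $\Phi=\{\phi_i\}_{i=1}^n$ do weak phase retrieval
in $\HH^m$.
\begin{enumerate}
\item $\Phi$ is a frame.
\item If $n=2m-2$, then $\Phi$ is full spark.
\end{enumerate}
\end{corollary}

\begin{proof}
The choices of $x$ and $y$ above are possible, and give the same
contradiction, for any $I\subset[n]$ with
\[ \dim\spn\{\phi_i\}_{i\in I}\leq m-1
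   \quad\text{and}\quad
   \dim\spn\{\phi_i\}_{i\in I^c}\leq m-2. \]
If (1) fails, take $I=[n]$. If (2) fails, let $I$ index $m$ linearly
dependent members of $\Phi$, so that $|I^c|=m-2$.
\end{proof}

\section{Weak Phaseless Reconstruction}\label{s:wplr}

The second notion studied in~\cite{BCGJT} compares the coordinates
themselves instead of their phases.

\begin{definition}
The family $\Phi$ does {\bf weak phaseless reconstruction} if, for any
$x,y\in\HH^m$ with the same measurements, some scalar $\theta$ of
modulus one satisfies
\[ x_j=\theta y_j \quad\text{whenever } x_jy_j\neq0. \]
\end{definition}

The real case of the next theorem is~\cite[Theorem~4.6]{BCGJT}. The
proof there uses the characterization of real phase retrieval by the
complement property~\cite{BCE}, followed by three cases for the supports
of two vectors. We instead mix the two signals so that their supports
coincide. Up to parametrization, the same mixtures are used
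in~\cite[Theorem~2.1]{AAFG} to reduce stability estimates to orthogonal
pairs; see also~\cite{FOPT}.

\begin{theorem}\label{T:recon}
A family in $\HH^m$ does weak phaseless reconstruction if and only if it
does phaseless reconstruction.
\end{theorem}

\begin{proof}
The ``if'' direction is immediate. For the converse, let $x$ and $y$
have the same measurements. Then so do
\[ u=x+ty \qquad\text{and}\qquad v=y+tx \]
for every real $t$, because
$|a+tb|^2-|b+ta|^2=(1-t^2)(|a|^2-|b|^2)$ for all scalars $a,b$.

If $(x_j,y_j)\neq(0,0)$, then $u_jv_j=0$ for at most two values of $t$.
Fix $t\in(0,1)$ avoiding all of these finitely many values. For each
$j$, the coordinates $u_j$ and $v_j$ are now both zero or both nonzero.
Weak phaseless reconstruction therefore gives $u=\theta v$ with
$|\theta|=1$, that is,
\[ (1-\theta t)\,x=(\theta-t)\,y. \]
Since $|1-\theta t|=|\bar\theta-t|=|\theta-t|\neq0$, the vector $x$ is a
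unimodular multiple of $y$.
\end{proof}

\section{Illustrative Examples}\label{s:examples}

The first example shows that the two weak notions differ over both
fields. Its real part is taken from~\cite{BCGJT}, and it attains the
bound of Theorem~\ref{T:bound} in $\RR^2$.

\begin{example}
Take $(1,1)$ and $(1,-1)$ in $\RR^2$, and adjoin $(1,\mathrm{i})$ in
$\CC^2$. With $s=\|x\|^2$ and $p=x_1\overline{x_2}$, the squared
measurements of $x$ are $s\pm2\operatorname{Re}p$, together with
$s-2\operatorname{Im}p$ in the complex case. So vectors $x,y$ with the
same measurements satisfy $x_1\overline{x_2}=y_1\overline{y_2}$. If this
number is nonzero, then
\[ \frac{\phase(x_1)}{\phase(y_1)}=\frac{\phase(x_2)}{\phase(y_2)}, \]
and if it is zero, there is at most one coordinate to compare. Hence the
family does weak phase retrieval. It fails weak phaseless
reconstruction, since $(1,2)$ and $(2,1)$ have the same measurements.
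\end{example}

The second example carries out the construction of Section~\ref{s:wpr}
on a specific family.

\begin{example}
Consider the following vectors in $\RR^4$:
\begin{align*}
\phi_1&=(1,1,1,-1), & \phi_2&=(-1,1,1,1), & \phi_3&=(1,-1,1,1),\\
\phi_4&=(1,1,-1,-1), & \phi_5&=(1,-1,1,-1), & \phi_6&=(1,-1,-1,1).
\end{align*}
The vector $x=(1,0,0,1)$ is orthogonal to $\phi_1,\phi_2,\phi_4,\phi_5$.
Take $j=4$, then $y=(1,1,0,0)\perp\{\phi_3,\phi_6,e_4\}$, and $k=2$.
Both
\[ x+y=(2,1,0,1) \qquad\text{and}\qquad x-y=(0,-1,0,1) \]
have measurements $(2,0,2,2,0,2)$. Their signs agree in the fourth
coordinate and are opposite in the second, so this family fails weak
phase retrieval. This corrects Section~5 of the arXiv version
of~\cite{BCGJT}, where the family is said to have that property. The
theorems reproved above do not depend on that example.
\end{example}

\end{document}
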